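# On Rank and Block Size of Nonchordal Semidefinite Constraints: Bounds from Fractional Feedback Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive semidefinite matrices with a given sparsity graph, with no assumptions on degrees, signs, or conditioning. If deleting $k$ vertices destroys all cycles, then the matrix is a sum of semidefinite principal blocks of order $k+2$. If the graph of nonzero entries is connected and deleting $k$ edges destroys all cycles, then the nullity is at most $k+1$. We prove that both bounds remain true, up to absolute constants, when $k$ is replaced by the value of its *linear programming relaxation*. In particular, a positive semidefinite matrix of order $n$ whose graph of nonzero entries is connected and has finite girth $g$ has rank at least $(1-150/g)n$. This is sharp up to the constant, and it gives the dependence on girth conjectured by Deaett. For a random pattern of expected degree $d\ge2$, blocks of order $O(n\log d/\log n)$ suffice with high probability, whereas every chordal extension needs order $\Omega(n)$. The number of blocks may be exponential. The proofs rest on a normal form: on a connected pattern whose cycles are all long, every positive semidefinite matrix is diagonally congruent to a shifted Bethe Hessian.

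*Key words:* semidefinite programming relaxations; nonchordal sparsity; minimum semidefinite rank; factor width; girth; quadratic matrix programming

*MSC2020 subject classification:* Primary: 90C22, 15B48; secondary: 05C50

## 1. Introduction

We ask how the cycles of a sparsity pattern control two features of a semidefinite constraint. The first is the nullity of a feasible matrix, which bounds the rank of every complementary solution. The second is the order of the smallest principal blocks into which the constraint can be split exactly.

Ding et al. [8] showed that the vector-lifting relaxation of a quadratic matrix program can be replaced by a much smaller one, although its pattern is not chordal. They asked which other nonchordal patterns allow a simpler semidefinite constraint. Their argument uses the Kronecker structure of the data. When only the pattern is known, the standard tool is chordal extension (Agler et al. [1], Grone et al. [10], Zheng et al. [22]), which gives blocks of order treewidth plus one.

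Let $\tau_V(G)$ be the least total weight of nonnegative vertex weights that give every cycle of $G$ weight at least one. Define $\tau_E(G)$ in the same way with edge weights. These are the *fractional feedback vertex and edge numbers*. For a positive semidefinite matrix $Z$ of order $n$ whose graph of nonzero entries is $G$, we prove the following.

* If $G$ is connected and has finite girth $g$, then
$$\operatorname{nullity}Z\le150\min\{n/g,\ \tau_E(G)\}. \tag{1}$$
* For every $G$, the matrix $Z$ is a sum of positive semidefinite matrices, each supported on a principal block of order at most
$$1305\,\tau_V(G)+3. \tag{2}$$

Both bounds have the best possible order in terms of their parameters. Their versions for integral feedback sets are elementary. However, rounding a fractional feedback set can cost a logarithmic factor, as in the theorem of Erdős and Pósa [9], and treewidth does pay this factor (Example 3.1). Rank and block size do not. Since $\tau_V(G)\le n/g$, bound (2) is $O(n/g)$ for every pattern of girth $g$, however large its degrees.

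Using a theorem of Rosenfeld [17], Deaett [7] proved that the nullity is at most $n/2$ for connected triangle-free patterns with $n\ge2$. He conjectured an extension to larger girth, modeled on the cycle, where the nullity can be $2n/g$. Bound (1) establishes this up to the constant. We know of no earlier bound of the form $\varepsilon(g)n$, with $\varepsilon(g)\to0$, that allows arbitrary degrees and entries. Sublinear multiplicity bounds such as that of Jiang et al. [11] concern unweighted graphs of bounded degree. Kwan and Wigderson [13] handle arbitrary weights by diagonal scaling, as we do, in order to bound the inertia of weighted adjacency matrices.

The least possible block order is the *factor width* of Boman et al. [6]; see Johnston et al. [12] for its relation to chordal patterns. Blekherman et al. [4] and Blekherman and Shu [5] estimate the error made by imposing semidefiniteness only on small principal submatrices. By (2), there is no error on the entries of the pattern once all submatrices of that order are used.

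### 1.1. Preliminaries

Matrices are real. We write $\preceq$ for the semidefinite order and $\le$ for the entrywise order. The *graph* $G(Z)$ of a symmetric matrix has an edge $uv$ exactly when $u\ne v$ and $Z_{uv}\neq0$. The principal submatrix on a set $U$ is $Z[U]$, and we pad vectors and matrices with zeros as needed. We write $1_U$ for the diagonal projection onto the coordinates in $U$.

Let $\mathrm{FW}_k$ be the closed convex cone generated by the matrices $zz^T$ in which $z$ has at most $k$ nonzero entries. The factor width $\operatorname{fw}(Z)$ is the least $k$ with $Z\in\mathrm{FW}_k$. It is invariant under congruence by a positive diagonal matrix.

We use three standard facts.

* If $A\succ0$, then $z^TA[U]^{-1}z=\max\{2z^Tx-x^TAx:\operatorname{supp}x\subseteq U\}$. Thus $A[U]^{-1}$ increases with $U$ and decreases with $A$ in the semidefinite order.
* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.
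* If $0\le A\le B$, then $\|A\|\le\|B\|$. The norm of a symmetric nonnegative matrix is the supremum of its quadratic form over nonnegative unit vectors.

### 1.2. Outline

In §2 we establish the normal form (Theorem 2.2) and deduce the rank bound (Theorem 2.1). Section 3 proves the block bound (Theorem 3.1) and applies it to random patterns and to quadratic matrix programs. Section 4 lists limitations and open questions.

## 2. Nonchordal patterns: Rank

Our first main result is the following.

**Theorem 2.1.** *Let $Z\succeq0$ have order $n$. Suppose that $G=G(Z)$ is connected and has finite girth $g$. Then*
$$\operatorname{nullity}Z\le150\min\{n/g,\ \tau_E(G)\}.$$

In §§2.1 and 2.2, $G=(V,E)$ is a connected graph that contains a cycle. We fix vertex weights $w$ that are *admissible*, meaning that
$$0<w_v\le\tfrac1{10}\quad(v\in V),\qquad \sum_{v\in C}w_v\ge15\quad\text{for every cycle }C. \tag{3}$$
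Put $W=\operatorname{Diag}(w)$ and $\omega=\sum_vw_v$.

**Definition 2.1.** For $\rho\in(0,1)^E$, a *Bethe Hessian* with parameters $\rho$ is a symmetric matrix $H$ with graph $G$ such that
$$H_{vv}=1+\sum_{e\ni v}\frac{\rho_e^2}{1-\rho_e^2},\qquad |H_{uv}|=\frac{\rho_{uv}}{1-\rho_{uv}^2}\quad(uv\in E).$$

These matrices, and their connection with covering trees, are familiar from belief propagation (Malioutov et al. [15], Watanabe [20], Watanabe and Fukumizu [21]). A positive semidefinite matrix need not remain semidefinite when lifted to the covering tree. The normal form repairs this by a small diagonal shift, taken in a suitable scaling.

### 2.1. Estimates on the covering tree

Let $T$ be the universal covering tree of $G$. Lift $w$ and $\rho$ to $T$, keeping the notation $W$. Let $L$ be the Bethe Hessian on $T$ with nonpositive off-diagonal entries. Let $\Gamma_{uv}$ be the product of the $\rho_e$ on the path from $u$ to $v$, with $\Gamma_{vv}=1$. Direct substitution gives $L\Gamma=I$.

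Fix a root $o$, and let $p(v)$ be the parent of $v$. For finitely supported $x$,
$$x^TLx=x_o^2+\sum_{v\ne o}\frac{(x_v-\rho_{vp(v)}x_{p(v)})^2}{1-\rho_{vp(v)}^2}.$$
Hence every finite principal submatrix of $L$ is positive definite. The same is true of $\Gamma$, because its restriction to a finite subtree is the inverse of the Bethe Hessian of that subtree. Write $\|z\|_\Gamma^2=z^T\Gamma z$, and define
$$\kappa(\rho)=\|W^{1/2}\Gamma W^{1/2}\|\in(0,\infty],$$
the supremum of the norms of the finite principal submatrices. If $\kappa\le1$, then $\Gamma$ is a bounded operator on $\ell^2(T)$ and $\Gamma W\Gamma\preceq\Gamma$.

Let $\ell(u,v)$ be the weight of the path from $u$ to $v$, including both ends. For real $t\ge0$ set
$$B_t=\{v:\ell(o,v)\le t\},\qquad S_t=\{v:\ell(o,v)-w_v\le t<\ell(o,v)\},\qquad \bar B_t=B_t\cup S_t .$$
We write $B_t(o)$ when the root matters. These sets are finite. If $t<w_o$, then $B_t=\emptyset$ and $S_t=\{o\}$. Otherwise $S_t$ is the set of neighbors of $B_t$ outside $B_t$. A vertex $v$ belongs to $S_t$ during an interval of length $w_v$, so
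$$\int_a^b1_{S_t}\,dt\le W1_{\bar B_b}. \tag{4}$$
Finally, put $\Gamma_t=L[B_t]^{-1}$, which is entrywise nonnegative.

The first lemma is a Gaussian analogue of the correlation inequality of Simon [18].

**Lemma 2.1.** *We have $\Gamma_t\le\Gamma$. Moreover, every $y\ge0$ satisfies*
$$y\le\Gamma_tLy+\Gamma1_{S_t}y\quad\text{on }\bar B_t. \tag{5}$$

**Proof.** Let $\Omega$ be the $\bar B_t\times S_t$ matrix that equals $-\Gamma_tL[B_t,S_t]$ on the rows $B_t$ and the identity on the rows $S_t$. Then $\Omega\ge0$, and every $y$ satisfies
$$y=\Gamma_tLy+\Omega\,y|_{S_t}\quad\text{on }\bar B_t.$$
Apply this to $y=\Gamma e_u$, for which $Ly=e_u$. For $u\in B_t$ we obtain $\Gamma_t\le\Gamma$. For $u\in S_t$ we obtain $\Gamma_{vu}=\sum_{u'\in S_t}\Omega_{vu'}\Gamma_{u'u}\ge\Omega_{vu}$. This gives (5). □

**Lemma 2.2.** *Suppose that $\kappa(\rho)\le1$.*

(i) *If $z\ge0$ is supported on $\bar B_a$ and $t\ge a+2$, then $z^T\Gamma z\le2z^T\Gamma_tz$.*

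(ii) *$\kappa(\rho)\le8\sup_o\|W^{1/2}\Gamma_6W^{1/2}\|$, where the supremum is over all roots.*

(iii) *$\kappa(\rho')\to\kappa(\rho)$ as $\rho'\to\rho$ with $\rho'\ge\rho$.*

**Proof.** (i) Apply (5) to $y=\Gamma z$ and multiply by $z^T$. For $t\ge a$ we get
$$z^T\Gamma z\le z^T\Gamma_tz+z^T\Gamma1_{S_t}\Gamma z.$$
Integrate over $[a,a+2]$, using (4) and $\Gamma W\Gamma\preceq\Gamma$. The result is $2z^T\Gamma z\le2z^T\Gamma_{a+2}z+z^T\Gamma z$. The claim follows because $z^T\Gamma_tz$ increases with $t$.

(ii) Write $\Gamma=\Gamma^{\rm near}+\Gamma^{\rm far}$, where $\Gamma^{\rm near}$ keeps the entries with $\ell(u,v)<2$. Summing only over the vertices of the path from $u$ to $v$ gives $(\Gamma W\Gamma)_{uv}\ge\ell(u,v)\Gamma_{uv}$. Thus $\Gamma^{\rm far}\le\frac12\Gamma W\Gamma$, and
$$\|W^{1/2}\Gamma^{\rm near}W^{1/2}\|\ge\kappa-\kappa^2/2\ge\kappa/2.$$

Call $\ell(o,v)-w_v$ the depth of $v$. Cut $T$ into slabs according to the depth intervals $[4i,4i+4)$, $i\in\mathbb Z$, and take the connected components of the slabs. Form a second partition from the intervals $[4i+2,4i+6)$. Every path of weight less than $2$ lies in one part of at least one of these partitions. So $\Gamma^{\rm near}$ is entrywise at most the sum of two block diagonal matrices whose blocks are the $\Gamma[C]$, for parts $C$.

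A part $C$ lies in $\bar B_4(o')$, where $o'$ is its vertex closest to $o$. By (i), the weighted norm of $\Gamma[C]$ is at most twice the supremum in (ii). Hence $\kappa/2$ is at most four times that supremum.

(iii) Suppose the path from $u$ to $v$ has $k$ edges. Choosing $q$ intermediate vertices in weakly increasing order along it gives $(\Gamma^{q+1})_{uv}\ge\binom{k+q}{q}\Gamma_{uv}$. Also $\sum_q\binom{k+q}q\varepsilon^q=(1-\varepsilon)^{-k-1}$. Therefore, if $\rho\le\rho'\le\rho/(1-\varepsilon)$, the corresponding matrix $\Gamma'$ satisfies
$$0\le\Gamma'-\Gamma\le\sum_{q\ge1}\varepsilon^q\Gamma^{q+1}.$$
The norm of the right-hand side tends to zero with $\varepsilon$. □

Next we prove a mean value inequality. For $s\geq 0$ put
$$\mu(s)=\tfrac14\min\{1,s^{-2}\},\qquad\text{so that}\quad \mu(0)=\tfrac14,\quad\int_0^\infty\mu(s)\,ds=\tfrac12.$$

**Lemma 2.3.** *Suppose that $\kappa\le1$ and $s\ge0$. Let $y\ge0$ be supported on $\bar B_6$ and satisfy $(L+sW)y\le0$ on $B_6$. Then $y_o^2\le\mu(s)\,y^TWy$.*

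**Proof.** Put $z=Wy$ and $z'=1_{\bar B_2}z$. Then $\|z'\|_\Gamma^2\le\|z\|_\Gamma^2\le y^TWy$. For $t\le6$, (5) gives
$$y+s\Gamma_tz\le\Gamma1_{S_t}y\quad\text{on }\bar B_t. \tag{6}$$
Evaluate (6) at $o$ and integrate over $[0,2]$. By (4) and the Cauchy–Schwarz inequality,
$$2y_o\le(\Gamma z')_o\le\|z'\|_\Gamma .$$
For $4\le t\le6$, Lemma 2.2(i) gives $z'^T\Gamma_tz\ge z'^T\Gamma_tz'\ge\frac12\|z'\|_\Gamma^2$. Multiply (6) by $z'^T$ and integrate over $[4,6]$ to get
$$s\|z'\|_\Gamma^2\le z'^T\Gamma z\le\|z'\|_\Gamma\|z\|_\Gamma .$$
Thus $2y_o\le\min\{1,1/s\}\|z\|_\Gamma$. □

### 2.2. The normal form

Any path inside $\bar B_7(o)$ has weight at most $2(7+\frac1{10})<15$. By (3), the covering map therefore sends $\bar B_7(o)$ bijectively onto an induced subtree of $G$. We identify the two. Signs on the edges of a tree can be changed at will by a diagonal $\pm1$ similarity. So, for any Bethe Hessian $H$ on $G$,
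$$H[B_6(o)]^{-1}\text{ equals }\Gamma_6\text{ up to a diagonal }\pm1\text{ similarity}. \tag{7}$$

**Theorem 2.2.** *Let $Z\succeq0$. Suppose that $G(Z)$ is connected, contains a cycle, and has admissible weights $w$. Then there are a positive diagonal matrix $D$ and a Bethe Hessian $H$ with $\kappa(\rho)\le1$ such that*
$$DZD=H-9W. \tag{8}$$

**Proof.** We first check that $Z[B_6(o)]\succ0$ for every $o$. Otherwise some $x\ne0$ supported on $B_6(o)$ has $x^TZx=0$. The form splits over the components of the support, so we may assume that the support $C$ is connected. Since $Z\succeq0$, we have $Zx=0$. Now $C\ne V$, because $G$ has a cycle. Hence some vertex $u\notin C$ is adjacent to $C$. Since $\bar B_6(o)$ induces a tree, $u$ has exactly one neighbor in $C$. Then $(Zx)_u\ne0$, a contradiction.

For $\sigma\in(0,\infty)^V$, put $D=\operatorname{Diag}(\sigma)$ and define $\rho$ by
$$\frac{\rho_{uv}}{1-\rho_{uv}^2}=\sigma_u\sigma_v|Z_{uv}|.$$
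Let $H$ be the Bethe Hessian with these parameters whose off-diagonal entries are those of $DZD$. Then
$$H=DZD+\operatorname{Diag}(\eta),\qquad \eta_v=H_{vv}-\sigma_v^2Z_{vv}.$$
Call $\sigma$ *feasible* if $\eta\ge9w$ and $\kappa(\rho)\le1$.

As $\sigma\to0$, we have $\eta_v\to1>9w_v$ and $\|\Gamma-I\|\to0$. So some constant vector $\sigma^0$ is feasible. Let $\mathcal F$ be the set of feasible $\sigma\ge\sigma^0$. It is closed, because $\kappa$ is a supremum of continuous functions.

Let $\sigma\in\mathcal F$ and $B=B_6(o)$. By Lemma 2.2(i), (7), and $H\succeq DZD$,
$$\tfrac12\le(H[B]^{-1})_{oo}\le\sigma_o^{-2}(Z[B]^{-1})_{oo}.$$
Thus $\mathcal F$ is bounded. Moreover, $H\succeq9W$ gives $\|W^{1/2}\Gamma_6W^{1/2}\|\le1/9$ for every root. Lemma 2.2(ii) now improves the assumed bound on $\kappa$ to
$$\kappa(\rho)\le8/9\quad\text{throughout }\mathcal F. \tag{9}$$

Choose $\sigma\in\mathcal F$ that maximizes $\sum_v\sigma_v$. Suppose that $\eta_v>9w_v$ for some $v$, and increase $\sigma_v$ slightly. The inequality at $v$ persists. No other $\eta_u$ decreases, because no $\rho_e$ decreases. By (9) and Lemma 2.2(iii), we still have $\kappa\le1$. This contradicts maximality. Hence $\eta=9w$, which is (8). □

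The next lemma transfers the tree estimates to inverses on $G$ itself.

**Lemma 2.4.** *Let $H$ be as in Theorem 2.2. Let $o\in U\subseteq V$ and $s\ge0$. Suppose that $M=(H+sW)[U]$ satisfies $M\succeq\lambda W[U]$, where $\lambda>0$. Then*
$$(M^{-1})_{oo}\le1+\frac{\mu(s)}\lambda,\qquad \sum_{v\in U\setminus B_6(o)}w_v\big((M^{-1})_{ov}\big)^2\le\frac{\mu(s)}{\lambda^2}. \tag{10}$$
*In particular,*
$$(H^{-1})_{vv}\le37/36\quad\text{for all }v\in V. \tag{11}$$

**Proof.** Put $B=B_6(o)\cap U$, $x=M[B]^{-1}e_o$, and $h=M^{-1}e_o-x$. By (7) and Lemma 2.1, $x_o\le(\Gamma_6)_{oo}\le1$. The vector $Mh$ vanishes on $B$, so
$$h_o=h^TMh\ge\lambda\,h^TWh .$$

Let $y=|h|$ on $\bar B_6(o)\cap U$ and $y=0$ elsewhere on $T$. At a vertex of $B$, the equation $Mh=0$ and the triangle inequality give $(L+sW)y\le0$. At a vertex of $B_6(o)\setminus U$, the same inequality holds because $y$ vanishes there. Lemma 2.3 yields $h_o^2\le\mu(s)\,h^TWh$.

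The two inequalities imply $h^TWh\le\mu(s)/\lambda^2$ and $h_o\le\mu(s)/\lambda$. This proves (10), since $h=M^{-1}e_o$ outside $B$. For (11), take $U=V$, $s=0$, and $\lambda=9$. □

### 2.3. Proof of Theorem 2.1

Suppose first that $w$ is admissible, and put $\hat H=W^{-1/2}HW^{-1/2}\succ0$. By (8), the nullity of $Z$ is the multiplicity of the eigenvalue $9$ of $\hat H$. By (11),
$$\operatorname{nullity}Z\le9\operatorname{trace}\hat H^{-1}=9\sum_vw_v(H^{-1})_{vv}\le\tfrac{37}4\,\omega. \tag{12}$$

If $g\ge150$, the weights $w_v=15/g$ are admissible, and (12) is less than $150n/g$. If $g<150$, that bound is trivial.

For the bound in terms of $\tau_E$, note that an edge $uv$ can be subdivided without changing the nullity. Append a zero row and column indexed by a new vertex $a$. Then add $zz^T$, where $z$ is supported on $\{u,v,a\}$, $z_a=1$, and $z_uz_v=-Z_{uv}$. Both the order and the rank increase by one.

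Let $x\in[0,1]^E$ attain $\tau_E(G)$. Place $200$ new vertices on each edge $e$, each of weight $15x_e/200+\varepsilon$. Give the old vertices weight $\varepsilon$. For small $\varepsilon>0$ these weights are admissible, and their sum tends to $15\tau_E(G)$ as $\varepsilon\to0$. Now apply (12). □

**Remark 2.1.** Theorem 2.1 is sharp up to the constant. Let $A$ be the adjacency matrix of a $g$-cycle with the sign of one edge reversed. Then $2\cos(\pi/g)I-A$ is positive semidefinite of rank $g-2$. Add $p$ such matrices on cycles that share a single vertex. The sum has order $n=p(g-1)+1$ and nullity at least $p+1$, while $n/g\le p=\tau_E$.

The constant $2$ suggested by a single cycle cannot hold for every girth. The Hoffman–Singleton graph has $50$ vertices and girth $5$, and its least eigenvalue has multiplicity $21>20$.

The arguments of this section also apply to complex Hermitian matrices, with unit complex numbers in place of signs.

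**Example 2.1 (Max-cut).** Consider $\min\{\operatorname{trace}QY:\operatorname{diag}Y=e,\ Y\succeq0\}$, where $G(Q)$ is connected and has finite girth $g$. Strong duality holds with an optimal slack $Z=Q-\operatorname{Diag}(\lambda)\succeq0$. Its graph is $G(Q)$, and $ZY=0$ for every optimal $Y$. Hence *every* optimal solution has rank at most $150n/g$, whatever the edge weights. The usual rank bound (Pataki [16]) concerns only extreme optimal solutions.

## 3. Nonchordal patterns: Block size

We now use the normal form to decompose the semidefinite constraint on an arbitrary pattern.

### 3.1. Equivalence with constraints on small principal blocks

**Theorem 3.1.** *Let $G$ be any graph, and let $k(G)=\lfloor1305\,\tau_V(G)\rfloor+3$.*

(i) *Every $Z\succeq0$ with $G(Z)\subseteq G$ has factor width at most $k(G)$.*

(ii) *Suppose that all principal submatrices of order at most $k(G)$ of a symmetric matrix $Y$ are positive semidefinite. Then some positive semidefinite matrix agrees with $Y$ on the diagonal and on the edges of $G$.*

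**Remark 3.1.** Linear growth in $\tau_V$ is necessary, even if arbitrary lifted formulations are allowed. Indeed, $\tau_V(K_n)\le n/3$. Averkov [2, Corollary 6] proved that the semidefinite cone of order $n$ is not a linear image of a set defined by finitely many linear matrix inequalities of order less than $n$.

#### 3.1.1. Proof of Theorem 3.1

We shall delete a few coordinates to create a spectral gap, expand what remains in resolvents, and sample the tails of the resolvents. The gap pays for the variance of the sampling. Three lemmas prepare these steps.

**Lemma 3.1.** *If $Z\succeq0$ is indexed by $V$ and $U\subseteq V$, then $\operatorname{fw}(Z)\le|V\setminus U|+\operatorname{fw}(Z[U])$.*

**Proof.** Put $R=Z[V\setminus U,U]\,Z[U]^\dagger$. Then $Z$ is the sum of $\binom IR Z[U]\binom IR^T$ and a positive semidefinite Schur complement supported on $V\setminus U$. Multiplication by $\binom IR$ adds at most $|V\setminus U|$ nonzero entries to a vector. □

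The next proof is an instance of the barrier method of Batson et al. [3].

**Lemma 3.2.** *Let $A\succ0$ with $\operatorname{trace}A^{-1}\le\Phi$, and let $q\ge0$ be an integer. One can delete at most $q$ indices so that the remaining set $U$ satisfies $A[U]\succeq\frac q{2\Phi}I$.*

**Proof.** Start with all indices and $t=0$. We maintain $R=(A[U]-tI)^{-1}\succ0$ and $\operatorname{trace}R\le\Phi$. If $U$ is nonempty, some $v\in U$ has
$$(R^2)_{vv}/R_{vv}\ge\operatorname{trace}R^2/\Phi.$$
Deleting $v$ replaces $R$ by $R'=R-Re_ve_v^TR/R_{vv}$. This lowers the trace by at least $\operatorname{trace}R^2/\Phi$, and $0\preceq R'\preceq R$.

Now increase $t$ by $1/(2\Phi)$. An eigenvalue $x\le\Phi$ of $R'$ becomes $x/(1-x/(2\Phi))\le x+x^2/\Phi$. So the trace rises by at most $\operatorname{trace}R'^2/\Phi\le\operatorname{trace}R^2/\Phi$, and both conditions are maintained. Repeat $q$ times, or until $U$ is empty. □

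The third lemma is a form of Maurey's sampling argument.

**Lemma 3.3.** *Let $a,b$ be vectors, let $\pi$ be a positive probability vector, and let $j\ge2$ be an integer. Then*
$$(a+b)(a+b)^T+\frac1{j-1}\operatorname{Diag}(b_u^2/\pi_u)\in\mathrm{FW}_{|\operatorname{supp}a|+j}.$$

**Proof.** Draw $u_1,\dots,u_j$ independently from $\pi$, and put $\hat b=\frac1j\sum_i(b_{u_i}/\pi_{u_i})e_{u_i}$. Then
$$\mathbb E\hat b=b,\qquad \mathbb E\hat b\hat b^T=\tfrac{j-1}jbb^T+\tfrac1j\operatorname{Diag}(b_u^2/\pi_u).$$
Independently, let $\zeta=j/(j-1)$ with probability $(j-1)/j$, and $\zeta=0$ otherwise. The matrix in the statement equals $\mathbb E(a+\zeta\hat b)(a+\zeta\hat b)^T$. □

**Proposition 3.1.** *Let $Z\succeq0$. Let $w$ be positive vertex weights, of total $\omega$, that give every cycle of $G(Z)$ weight at least $15$. Then $\operatorname{fw}(Z)\le87\omega+3$.*

**Proof.** We use induction on the order of $Z$. Orders at most three are trivial. Put $G=G(Z)$.

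*Step 1: Reductions.* We may treat the components separately, so assume that $G$ is connected. If some $w_v>1/10$, delete $v$ and apply Lemma 3.1 and induction, noting that $87w_v>1$.

If $v$ has degree one or two, a Cholesky step at $v$ subtracts a matrix in $\mathrm{FW}_3$. It leaves a positive semidefinite matrix on $V\setminus\{v\}$, whose only possible new edge joins the neighbors of $v$. For degree one, induction applies at once. If $v$ and a neighbor $u$ both have degree two, it applies after adding $w_v$ to $w_u$.

We may therefore assume that $w$ is admissible, that all degrees are at least two, and that no two vertices of degree two are adjacent. In particular, $G$ has a cycle.

*Step 2: The balls are small.* The covering tree has no leaves, so $|S_t|\ge|S_6|$ for $t\ge6$. Since $\bar B_7(o)$ embeds in $G$, (4) gives
$$|S_6|\le\int_6^7|S_t|\,dt\le\omega.$$
The leaves of the tree $\bar B_6(o)$ are the vertices of $S_6$. Hence this tree has at most $|S_6|$ vertices of degree three or more. Its vertices of degree two are pairwise nonadjacent, so there are at most $2|S_6|$ of them. Thus
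$$|B_6(o)|\le3\omega\quad\text{for every }o. \tag{13}$$
Note also that $u\in B_6(v)$ if and only if $v\in B_6(u)$.

*Step 3: A spectral gap.* By Theorem 2.2, after a diagonal congruence we may assume that
$$Z=\hat H-9I,\qquad\hat H=W^{-1/2}HW^{-1/2}.$$
By (11), $(\hat H^{-1})_{uu}\le\frac{37}{36}w_u$. Apply Lemma 3.2 with $\Phi=\frac{37}{36}\omega$ and $q=\lceil74\omega\rceil$. We obtain a set $U$ with
$$|V\setminus U|\le74\omega+1,\qquad \hat H[U]\succeq36I .$$
If $U$ is empty we are done. Otherwise put $A=\hat H[U]-18I$. Then
$$Z[U]=A+9I,\qquad A\succeq\tfrac12\hat H[U],\qquad (A^{-1})_{uu}\le\tfrac{37}{18}w_u. \tag{14}$$

*Step 4: Expansion in resolvents.* Put $F_t=A(A+tI)^{-1}=I-t(A+tI)^{-1}$. Since $\int_0^\infty x^2(x+t)^{-2}\,dt=x$ for $x>0$,
$$A=\int_0^\infty F_t^2\,dt=\sum_{v\in U}\int_0^\infty(F_te_v)(F_te_v)^T\,dt. \tag{15}$$
We claim that, for every $u\in U$,
$$\theta_u:=\int_0^\infty\sum_{v\in U\setminus B_6(u)}\big((F_t)_{uv}\big)^2\,dt\le84\,w_u. \tag{16}$$

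For $t\le18$, use $(x+t)^2\ge4xt$ and (14). The integrand is at most
$$t^2\big((A+tI)^{-2}\big)_{uu}\le\tfrac t4(A^{-1})_{uu}\le\tfrac{37}{72}\,t\,w_u .$$
This range contributes at most $83.25\,w_u$.

For $t\ge18$, put $s=t-18$ and $M=(H+sW)[U]$. Then
$$M=W[U]^{1/2}(A+tI)W[U]^{1/2}\succeq tW[U],$$
and $(F_t)_{uv}=-t\sqrt{w_uw_v}\,(M^{-1})_{uv}$ for $v\ne u$. By (10) with $\lambda=t$, the integrand is at most $w_u\mu(s)$. This range contributes at most $w_u/2$, and (16) follows.

*Step 5: Sampling.* Write $F_te_v=a+b$, where $a$ is the restriction to $B_6(v)$. Apply Lemma 3.3 with $j=\lceil10\omega\rceil+1$ and with $\pi$ proportional to $w$ on $U$, so that $\pi_u\ge w_u/\omega$. Sum over $v$ and integrate over $t$. By (13), (15), and the symmetry of both $F_t$ and the relation $u\in B_6(v)$,
$$A+\operatorname{Diag}\Big(\frac{\theta_u}{(j-1)\pi_u}\Big)$$
has factor width at most $3\omega+j\le13\omega+2$. By (16), each added diagonal entry is at most $8.4$. Hence $Z[U]=A+9I$ obeys the same bound on its factor width. Lemma 3.1 now gives
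$$\operatorname{fw}(Z)\le(74\omega+1)+(13\omega+2)=87\omega+3.\qquad\square$$

**Proof of Theorem 3.1.** (i) Let $x$ attain $\tau_V(G)$. Apply Proposition 3.1 with $w_v=15x_v+\varepsilon$, and let $\varepsilon\to0$.

(ii) Project the semidefinite cone onto the diagonal and edge entries. The image is a closed cone, because the diagonal bounds all other entries. Its dual cone consists of the matrices $Z\succeq0$ with $G(Z)\subseteq G$. By (i), each such $Z$ satisfies $\operatorname{trace}ZY\ge0$. So the projection of $Y$ belongs to the image. □

#### 3.1.2. Random patterns

**Example 3.1.** Let $G$ be the random graph on $n$ vertices with edge probability $d/n$, where $2\le d\le n$. Put $g=\lceil\log n/(2\log d)\rceil$. The expected number of cycles shorter than $g$ is at most $\sum_{i<g}d^i\le2\sqrt n$. With probability tending to one, there are at most $n^{2/3}$ of them.

Give one vertex of each such cycle weight $1$, and give all other vertices weight $1/g$. This shows that $\tau_V(G)\le n/g+n^{2/3}$. Hence, simultaneously for all positive semidefinite $Z$ with $G(Z)\subseteq G$,
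$$\operatorname{fw}(Z)=O\Big(\frac{n\log d}{\log n}\Big).$$

In comparison, with probability tending to one the treewidth is $\Omega(n)$ (Lee et al. [14]), and it is $n-o(n)$ if $d\to\infty$ (Wang et al. [19]). For fixed $d$, chordal extension therefore needs blocks of order $\Omega(\tau_V\log\tau_V)$. For $d\to\infty$ with $d=n^{o(1)}$, it needs blocks of order $n-o(n)$, although blocks of order $o(n)$ suffice.

### 3.2. An application to quadratic matrix programming

The model of Ding et al. [8] minimizes $q_0(X)$ over $X\in\mathbb R^{n\times r}$ subject to $q_j(X)\le0$ for $j=1,\dots,m$, where
$$q_j(X)=\operatorname{trace}(X^TQ_jX)+\operatorname{trace}(XP_jX^T)+2\operatorname{trace}(C_j^TX)+\beta_j .$$
Its vector-lifting relaxation has a variable $Y\succeq\operatorname{vec}(X)\operatorname{vec}(X)^T$, partitioned into $n\times n$ blocks $Y^{ab}$. It replaces $q_j(X)$ by
$$\operatorname{trace}Q_jY_1+\operatorname{trace}P_jY_2+2\operatorname{trace}C_j^TX+\beta_j, \tag{17}$$
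where $Y_1=\sum_aY^{aa}$ and $Y_2=(\operatorname{trace}Y^{ab})_{a,b}$.

**Corollary 3.1.** *Suppose that $G(Q_j)\subseteq G_1$ and $G(P_j)\subseteq G_2$ for all $j$. Then vector lifting has the same optimal value as the program in $(X,Y_1,Y_2)$ that uses the functions (17) together with*
$$\operatorname{trace}Y_1=\operatorname{trace}Y_2,\qquad (Y_1-XX^T)[J_1]\succeq0,\qquad (Y_2-X^TX)[J_2]\succeq0$$
*for all sets with $|J_i|\le k(G_i)$. This program can be written with semidefinite blocks of order at most $1+\max\{k(G_1),k(G_2)\}$. No constraint qualification is needed.*

**Proof.** The maps $Y\mapsto Y_1$ and $Y\mapsto Y_2$ preserve semidefiniteness and trace. So a feasible point of the vector lifting gives a feasible point of the new program with the same value.

Conversely, Theorem 3.1(ii) gives $\Delta_1,\Delta_2\succeq0$ that agree with $Y_1-XX^T$ and $Y_2-X^TX$ on their diagonals and on $G_1$ and $G_2$, respectively. They have a common trace $c$. Put
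$$Y=\operatorname{vec}(X)\operatorname{vec}(X)^T+c^{-1}\Delta_2\otimes\Delta_1,$$
omitting the last term if $c=0$. This reproduces all the values (17).

Finally, a constraint $R\succeq\sum_ix_ix_i^T$ is equivalent to the existence of matrices $R_i$ with $R=\sum_iR_i$ and $\left[\begin{smallmatrix}1&x_i^T\\x_i&R_i\end{smallmatrix}\right]\succeq0$. This gives the stated block order. □

## 4. Conclusion

Fractional feedback sets bound the block size of every sparse semidefinite constraint, and they bound the nullity when the graph of nonzero entries is connected and contains a cycle. Both results come from one diagonal scaling. In that scaling, a shift of the matrix is a Bethe Hessian whose inverse can be estimated on a tree, uniformly in the degrees and the entries.

The results are structural. The formulation in Theorem 3.1 uses all principal blocks of the given order, so it can have exponentially many blocks, and we do not claim a faster algorithm. The constants have not been optimized. It remains open whether polynomially many blocks of order $O(\tau_V)$ suffice, whether $n/g$ is the true order of the block size at girth $g$, and whether the best constant in the girth bound of Theorem 2.1 tends to $2$ as $g\to\infty$.
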